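# A short proof of the high breakdown point and efficiency of MM-estimates for log-gamma regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Bianco, García Ben and Yohai: MM-estimates for log-gamma regression have a high breakdown point and are asymptotically normal with at least a prescribed efficiency. The loss is twice continuously differentiable, has positive curvature at zero and is constant outside an interval. For asymptotic normality, the covariates need only a finite, non-singular second moment matrix. The breakdown bound stated by those authors is proved for added outliers. We show that it can fail when observations are replaced, and we prove a corrected bound for that case.

## 1 Introduction

Yohai (1987) showed that a regression estimate can resist almost one half of outliers while losing little efficiency at the model. His MM-estimates start from a resistant fit, such as the S-estimate of Rousseeuw and Yohai (1984), and improve it by decreasing a bounded loss with a larger tuning constant.

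Bianco, García Ben and Yohai (2003), henceforth BGY, carried this construction to log-gamma errors by using deviance residuals. Their main result consists of a breakdown bound (their Theorem 8) and a normal limit with prescribed efficiency (their Theorem 9). The proof combines a comparison of level sets of the error density, a stochastic ordering of deviances, and adaptations of six results from Yohai (1987) and Yohai and Zamar (1986, 1988). Our numbering and comments refer to the 2003 report, not to the journal version (2005).

For ordinary residuals, Fasano, Maronna, Sued and Yohai (2012) obtain the asymptotics from continuity and differentiability of the estimating functionals. Like BGY, they restrict the probability that the covariates lie on a hyperplane. Davies (1990) and Smucler (2016) approximate the objective function uniformly in the regression parameter, for symmetric errors, and we borrow this strategy. Agostinelli, Bianco and Boente (2017) use uniform approximations for deviance losses in single index models.

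In this paper we base the proof on one identity, (2.2) below, which says that the score has mean zero for every tuning constant. It has two consequences.

* The expected loss increases along every ray from the true parameter. A single argument then gives consistency of both the S- and the MM-estimate, with no separate treatment of large parameter values.
* The derivative of the score with respect to the tuning constant also has mean zero. A variance bound then controls the effect of estimating that constant.

The first consequence uses the classical sign-change argument for monotone likelihood ratios (Karlin, 1968); see Mizera (1994) for related results on unimodal objective functions. The breakdown bound uses the counting argument of Rousseeuw and Yohai (1984) and Yohai (1987). None of the results of these papers, or of BGY, is assumed.

Three points of comparison with BGY should be stated.

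1. Their Theorem 9 lists a condition C that the report does not define, and its proof uses their hyperplane condition A4. We need neither.
2. They take for granted that the estimated tuning constant converges. We prove this for all but countably many target efficiencies. The Appendix proves the theorem in the remaining cases, and is needed only for that purpose.
3. Their Theorem 8 is false as printed, for replacement of observations. We give a counterexample, prove their bound for addition of outliers, and prove a corrected bound for replacement.

Section 2 presents the model and the basic identity. Section 3 treats M-estimates and Section 4 treats S-estimates. The two main theorems are proved in Section 5, and Section 6 is the Appendix.

## 2 The log-gamma regression model

Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, where $y=\mathbf x^\top\beta_0+u$. The error $u$ is independent of $\mathbf x$ and has density $f_{\alpha_0}$, where

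$$f_\alpha(u)=K(\alpha)e^{-\alpha h(u)},\qquad h(u)=e^u-1-u,\qquad K(\alpha)=\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha)},\quad\alpha>0. \tag{2.1}$$

Under $f_\alpha$, the variable $e^u$ is gamma with mean 1 and variance $1/\alpha$. We write $E_\alpha$ for expectation under $f_\alpha$, and $E$ for expectation under the true model.

If $G$ is continuous on $[0,\infty)$ and has bounded support, then

$$E_\alpha\big[G(h(u))\,h'(u)\big]=0. \tag{2.2}$$

Indeed, $G(h)h'f_\alpha$ is the derivative of a function of $h(u)$, and $h(u)\to\infty$ at both ends of the line.

We also use the usual formula for exponential families. Under a density proportional to $k(u)e^{-\alpha h(u)}$, with $k=1$ or $k=(h')^2$, and for $g$ bounded or $g=h$,

$$\frac{d}{d\alpha}\,\mathrm{mean}(g)=-\mathrm{Cov}(g,h). \tag{2.3}$$

Apart from the Central Limit Theorem, we need two classical laws of large numbers for i.i.d. observations.

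**U1** (Vapnik and Chervonenkis, 1971). Empirical probabilities converge a.s. to the true ones, uniformly over the half-spaces of a Euclidean space.

**U2** (Jennrich, 1969). Let $g(z,\theta)$ be measurable in $z$, continuous in $\theta$ on a compact subset of a Euclidean space, and dominated by an integrable function of $z$. Then its sample mean converges a.s., uniformly in $\theta$, to the continuous function $Eg(z,\theta)$.

## 3 M-estimates

We work under the following assumptions.

**A1.** $\rho$ is even, $\rho(0)=0$ and $\sup\rho=1$. On $[0,\infty)$ it is non-decreasing, and strictly increasing while $\rho<1$.

**A2.** $\rho$ is twice continuously differentiable, $\rho''(0)>0$, and $\rho(t)=1$ for $|t|\ge m$, for some $m$.

**A3.** $E\|\mathbf x\|^2<\infty$ and $\mathbf V=E(\mathbf x\mathbf x^\top)$ is non-singular.

A1 and A2 are assumed throughout, and A3 in all asymptotic statements. These are the conditions of BGY, with $\sup\rho$ normalized to 1. Put $w(t)=\rho'(t)/t$ and $w(0)=\rho''(0)$. The function $w$ is even, continuous, non-negative and of bounded support. The requirement $w(0)>0$ is the one that BGY impose in their Section 3.2, where it is misprinted as $\psi(0)>0$, so that their estimate is well defined.

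For a tuning constant $c>0$ let

$$\ell_c(u)=\rho\Big(\frac{\sqrt{h(u)}}{c}\Big),\qquad L_n(\beta,c)=\frac1n\sum_{i=1}^n\ell_c(y_i-\mathbf x_i^\top\beta),\qquad L(\beta,c)=E\,L_n(\beta,c).$$

An M-estimate minimizes $L_n(\cdot,c)$.

The signed root $\tau(u)=u\sqrt{h(u)/u^2}$ is an analytic bijection of $\mathbb R$ with $\tau'>0$. Since $\ell_c(u)=\rho(\tau(u)/c)$, the loss is twice continuously differentiable in $(c,u)$. For $c$ in a compact set, it equals 1 outside a fixed bounded interval, so its first and second derivatives are bounded. Below, primes denote derivatives in $u$, and $I$ denotes a compact interval in $(0,\infty)$.

The score is

$$\chi_c(u)=2c^2\ell_c'(u)=w\Big(\frac{\sqrt{h(u)}}{c}\Big)h'(u).$$

It satisfies $u\chi_c(u)\ge0$, it is not identically zero, and by (2.2) it has mean zero for every $c$.

LEMMA 1. *The derivative of $\varphi_c(t)=E\ell_c(u+t)$ has the sign of $t$.*

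*Proof.* The likelihood ratio is

$$\Lambda_t(v)=\frac{f_{\alpha_0}(v-t)}{f_{\alpha_0}(v)}=\exp\{\alpha_0(1-e^{-t})e^v-\alpha_0t\},$$

so $\Lambda_t(v)-\Lambda_t(0)$ has the sign of $tv$. Since $E\ell_c'(u)=0$,

$$\varphi_c'(t)=E\big[\ell_c'(u)\Lambda_t(u)\big]=E\big[\ell_c'(u)\{\Lambda_t(u)-\Lambda_t(0)\}\big].$$

The last integrand has the sign of $t$ wherever $\ell_c'\ne0$. ∎

LEMMA 2. *$\Delta_n=\sup_{\beta\in\mathbb R^p,\,c>0}|L_n(\beta,c)-L(\beta,c)|\to0$ a.s.*

*Proof.* We have

$$\ell_c(r)=\int_0^\infty \mathbf 1\{r>v\}\,|\ell_c'(v)|\,dv+\int_{-\infty}^0\mathbf 1\{r<v\}\,|\ell_c'(v)|\,dv .$$

With $r=y-\mathbf x^\top\beta$, this is a mixture of indicators of half-spaces, of total mass 2. Apply U1. ∎

THEOREM 1. *Assume A1–A3. With probability one the following holds. If $c_n\in I$, $\beta_n^*\to\beta_0$ and $L_n(\beta_n,c_n)\le L_n(\beta_n^*,c_n)$ for large $n$, then $\beta_n\to\beta_0$.*

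*Proof.* Consider the continuous function

$$D(\beta,c)=L(\beta,c)-L(\beta_0,c)=E\big[\varphi_c(\mathbf x^\top(\beta_0-\beta))-\varphi_c(0)\big].$$

By Lemma 1 and A3, it is positive for $\beta\neq\beta_0$ and non-decreasing along rays from $\beta_0$. Hence, for every $\varepsilon>0$,

$$\inf_{\|\beta-\beta_0\|\ge\varepsilon,\ c\in I}D(\beta,c)=\min_{\|\beta-\beta_0\|=\varepsilon,\ c\in I}D(\beta,c)>0. \tag{3.1}$$

On the other hand, $D(\beta_n,c_n)\le D(\beta_n^*,c_n)+2\Delta_n\to0$. ∎

### 3.1 Asymptotic distribution

The constants $A$ and $B$ of BGY are $A(\alpha,c)=E_\alpha\chi_c'(u)$ and $B(\alpha,c)=E_\alpha\chi_c(u)^2$. Integration by parts gives

$$A(\alpha,c)=\alpha E_\alpha\big[\chi_c(u)h'(u)\big]>0. \tag{3.2}$$

Put

$$\zeta_c=\frac{\chi_c}{A(\alpha_0,c)},\qquad Z_n(c)=\frac1{\sqrt n}\sum_{i=1}^n\zeta_c(u_i)\mathbf V^{-1}\mathbf x_i .$$

For fixed $c$, the Central Limit Theorem gives

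$$Z_n(c)\longrightarrow^D N\Big(0,\frac{B(\alpha_0,c)}{A(\alpha_0,c)^2}\mathbf V^{-1}\Big). \tag{3.3}$$

THEOREM 2. *Assume A1–A3.*

(a) *There is a constant $C$ such that, for all $n$ and all intervals $J\subset I$,*
$$E\sup_{c,\bar c\in J}\|Z_n(c)-Z_n(\bar c)\|\le C\,|J|.$$

(b) *Suppose that $\beta_n\to\beta_0$ in probability and that, with probability tending to one, $c_n\in I$ and $\beta_n$ is a stationary point of $L_n(\cdot,c_n)$. Then*
$$\sqrt n(\beta_n-\beta_0)=Z_n(c_n)+o_p(1)=O_p(1).$$

*Proof.* (a) By (3.2), $\zeta_c(u)$ has a continuous derivative in $c$, bounded on $I\times\mathbb R$. Differentiating $E\zeta_c(u)=0$ gives $E\,\partial_c\zeta_c(u)=0$. Thus $\partial_cZ_n(c)$ is a normalized sum of centered i.i.d. vectors, and $E\|\partial_cZ_n(c)\|^2\le C^2$ on $I$. The supremum in (a) is at most $\int_J\|\partial_cZ_n(c)\|\,dc$, whose expectation is at most $C|J|$.

(b) Let $\theta_n=\beta_n-\beta_0$. The equation $\sum_i\chi_{c_n}(u_i-\mathbf x_i^\top\theta_n)\mathbf x_i=0$ can be written as

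$$H_n\sqrt n\,\theta_n=A(\alpha_0,c_n)\mathbf VZ_n(c_n),\qquad H_n=\int_0^1\frac1n\sum_{i=1}^n\chi_{c_n}'(u_i-t\mathbf x_i^\top\theta_n)\,\mathbf x_i\mathbf x_i^\top\,dt.$$

By U2, applied on $\{\|\theta\|\le1\}\times I$, we have $H_n=A(\alpha_0,c_n)\mathbf V+o_p(1)$. The function $A(\alpha_0,\cdot)$ is bounded away from zero on $I$, and $Z_n(c_n)=O_p(1)$ by (a) and (3.3). The result follows. ∎

### 3.2 Asymptotic efficiency

The maximum likelihood estimate has asymptotic covariance $\alpha_0^{-1}\mathbf V^{-1}$. The efficiency corresponding to (3.3) is therefore $ARE(\alpha_0,c)$, where $ARE$ is the continuous function

$$ARE(\alpha,c)=\frac{A(\alpha,c)^2}{\alpha B(\alpha,c)}.$$

LEMMA 3. *For every $\alpha_1>0$, $ARE(\alpha,c)\to1$ as $c\to\infty$, uniformly in $\alpha\ge\alpha_1$.*

*Proof.* Let $Q_\alpha$ be the probability with density $\alpha(h')^2f_\alpha$. Then

$$A=\int w(\sqrt h/c)\,dQ_\alpha,\qquad \alpha B=\int w(\sqrt h/c)^2\,dQ_\alpha.$$

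By (2.3), $\int h\,dQ_\alpha$ decreases with $\alpha$. Markov's inequality then shows that $\sqrt h/c\to0$ in $Q_\alpha$-probability, uniformly in $\alpha\ge\alpha_1$. Since $w$ is bounded and continuous, $A\to w(0)>0$ and $\alpha B\to w(0)^2$ uniformly. ∎

## 4 S-estimates

Let $s_n(\beta)=\inf\{s>0:L_n(\beta,s)\le1/2\}$. An S-estimate $\widetilde\beta_n$ is a minimizer of $s_n$, and its scale is $\widehat s_n=s_n(\widetilde\beta_n)$. When $\widehat s_n>0$, the continuity and monotonicity of $L_n$ in $s$ give

$$L_n(\widetilde\beta_n,\widehat s_n)=\tfrac12\le L_n(\beta,\widehat s_n)\quad\text{for all }\beta. \tag{4.1}$$

The next lemma converts the scale into an estimate of the shape. Write $\mu(\alpha,s)=E_\alpha\ell_s(u)$.

LEMMA 4. *The equation $\mu(\alpha,s)=1/2$ defines a continuous decreasing bijection $s=S^*(\alpha)$ of $(0,\infty)$.*

*Proof.* The function $\mu$ is continuous, and by A1 it decreases strictly from 1 to 0 as $s$ increases. The same is true in $\alpha$, for three reasons.

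* By (2.3), $\partial_\alpha\mu=-\mathrm{Cov}(\ell_s,h)<0$, because $\ell_s$ is a non-constant, non-decreasing function of $h$.
* As $\alpha\to\infty$, $u\to0$ in probability, so $\mu\to0$.
* As $\alpha\to0$, $f_\alpha\le K(\alpha)=(\int e^{-\alpha h})^{-1}\to0$. Since $1-\ell_s$ has bounded support, $\mu\to1$.

Thus each variable determines the other. The resulting bijection is decreasing, and hence continuous. ∎

We denote the inverse of $S^*$ by $a$, and we put $s_0=S^*(\alpha_0)$ and $\widehat\alpha_n=a(\widehat s_n)$.

THEOREM 3. *Under A1–A3, $\widehat s_n\to s_0$, $\widehat\alpha_n\to\alpha_0$ and $\widetilde\beta_n\to\beta_0$ a.s.*

*Proof.* By Lemmas 1 and 2, both $L_n(\beta_0,s)$ and $\inf_\beta L_n(\beta,s)$ tend to $\mu(\alpha_0,s)$. If $s>s_0$, this limit is below $1/2$, so eventually $\widehat s_n\le s$. If $s<s_0$, it is above $1/2$, so eventually $\widehat s_n\ge s$. Hence $\widehat s_n\to s_0$ and $\widehat\alpha_n\to\alpha_0$. Now use (4.1) and Theorem 1 with $\beta_n^*=\beta_0$. ∎

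The minimum of $s_n$ is attained a.s. for large $n$. Indeed, the sets $\{s_n\le s\}=\{L_n(\cdot,s)\le1/2\}$ are closed. For a fixed $s$ slightly above $s_0$, this set is eventually non-empty and bounded, by (3.1) and Lemma 2.

## 5 MM-estimates

Fix a target efficiency $e_0\in(0,1)$ and let

$$\Phi(s)=\min\{c\ge s:\ ARE(a(s),c)\ge e_0\}.$$

By Lemmas 3 and 4, $\Phi$ is well defined and is bounded on every interval $(0,\bar s]$. The estimate of BGY is constructed as follows.

* **Step 1.** Obtain $\widetilde\beta_n$ and $\widehat s_n$.
* **Step 2.** Set $\widehat c_n=\Phi(\widehat s_n)$.
* **Step 3.** Take as $\widehat\beta_n$ any local minimum of $L_n(\cdot,\widehat c_n)$ such that $L_n(\widehat\beta_n,\widehat c_n)\le L_n(\widetilde\beta_n,\widehat c_n)$.

If $\widehat s_n=0$, Step 2 is undefined and we set $\widehat\beta_n=\widetilde\beta_n$. Our results hold for all measurable choices in Steps 1 and 3.

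### 5.1 Breakdown point

Let $Z$ be a fixed sample of size $n$. Put

$$k=\max_{\theta\ne0}\#\{i:\mathbf x_i^\top\theta=0\},\qquad\kappa=k/n,$$

and suppose that $k<n$. BGY denote $\kappa$ by $c_n$.

Following Donoho and Huber (1983), let $q^*$ be the least number of arbitrary points that can make the estimate unbounded. If they replace points of $Z$, the breakdown point is $\varepsilon_R=q^*/n$. If they are added to $Z$, it is $\varepsilon_A=q^*/(n+q^*)$.

LEMMA 5. *For every $\bar s>0$ there is $M$, depending only on $\bar s$, $\rho$ and $e_0$, with the following property. In any sample whose scale is at most $\bar s$, at least half of the residuals of the MM-estimate lie in $[-M,M]$.*

*Proof.* Let $\bar c$ be an upper bound for $\Phi$ on $(0,\bar s]$. For a sample of size $N$ with $\widehat s>0$, we have $\widehat s\le\widehat c\le\bar c$, and so

$$L_N(\widehat\beta,\bar c)\le L_N(\widehat\beta,\widehat c)\le L_N(\widetilde\beta,\widehat c)\le L_N(\widetilde\beta,\widehat s)=\tfrac12 .$$

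If $\widehat s=0$, then $L_N(\widehat\beta,\bar c)\le1/2$ by definition. Thus at least half of the residuals lie in the bounded set $\{\ell_{\bar c}<1\}$. ∎

THEOREM 4. *Under A1 and A2, the MM-estimate satisfies*

$$\varepsilon_A\ge\frac{1-2\kappa}{2(1-\kappa)},\qquad \varepsilon_R\ge\frac12-\kappa .$$

*Proof.* Consider samples of size $N$ made of $q$ arbitrary points and $N-q$ points of $Z$, where $q+k<N/2$. Choose $\bar s$ with $\sum_{i=1}^n\ell_{\bar s}(y_i)\le1/2$, the sum being over $Z$. Since $2q+1\le N$, every such sample has $L_N(0,\bar s)\le(q+1/2)/N\le1/2$. Its scale is therefore at most $\bar s$.

By Lemma 5, at least $N/2-q>k$ points of $Z$ satisfy $|y_i-\mathbf x_i^\top\widehat\beta|\le M$. Their covariates span $\mathbb R^p$, so these inequalities confine $\widehat\beta$ to a bounded set. As $Z$ has finitely many subsets, there is no breakdown.

Taking $N=n+q$ gives $q^*\ge n-2k$ for addition. Taking $N=n$ gives $q^*\ge n/2-k$ for replacement. ∎

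For covariates in general position $k=p-1$, and both bounds tend to $1/2$ as $n\to\infty$.

**A counterexample.** BGY state the first bound for $\varepsilon_R$, which is not possible in general. Choose $\bar s$ with $\ell_{\bar s}(1)\le1/4$, take $M$ from Lemma 5, and let $d>2M$. With $p=1$, let $Z$ consist of two copies of $(x,y)=(0,1)$ and the five points $(1,jd)$, $1\le j\le5$. Then $\kappa=2/7$, and the first bound equals $3/10$.

Replace the last two points by two copies of $(1,t)$, with $t\ge4d$. Then $L_7(t,\bar s)\le(2\cdot\frac14+3)/7=1/2$, so Lemma 5 applies. At least four residuals lie in $[-M,M]$, and at least two of them belong to points with $x=1$. Since $d>2M$, these are the two new points. Hence $|\widehat\beta-t|\le M$, and letting $t\to\infty$ gives $\varepsilon_R\le2/7<3/10$.

### 5.2 Asymptotic distribution

THEOREM 5. *Assume the model of Section 2 and A1–A3. Let $0<e_0<1$ and $c_0=\Phi(s_0)$. Then $\widehat\beta_n\to\beta_0$ a.s., and*

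$$\sqrt n(\widehat\beta_n-\beta_0)\longrightarrow^D N\Big(0,\frac{B(\alpha_0,c_0)}{A(\alpha_0,c_0)^2}\mathbf V^{-1}\Big).$$

*In particular, the asymptotic efficiency is $ARE(\alpha_0,c_0)\ge e_0$.*

*Proof.* By Theorem 3 and the bounds on $\Phi$, there is a fixed $I$ that a.s. contains $\widehat c_n$ for large $n$. Theorem 1, with $\beta_n^*=\widetilde\beta_n$, gives $\widehat\beta_n\to\beta_0$ a.s. It also shows that the inequality in Step 3 eventually defines a compact set, so that the step can be carried out. By Theorem 2(b),

$$\sqrt n(\widehat\beta_n-\beta_0)=Z_n(\widehat c_n)+o_p(1). \tag{5.1}$$

If $\Phi$ is continuous at $s_0$, then $\widehat c_n\to c_0$. Theorem 2(a) gives $Z_n(\widehat c_n)=Z_n(c_0)+o_p(1)$, and (3.3) finishes the proof. The case of a discontinuity is treated in the Appendix. ∎

Discontinuity is exceptional. By continuity of $ARE$, every limit point of $\Phi(s)$ as $s\to s_0$ is at least $c_0$. It is also at most any $c>c_0$ with $ARE(\alpha_0,c)>e_0$. Hence $\Phi$ is continuous at $s_0$ unless $ARE(\alpha_0,\cdot)$, restricted to $[s_0,\infty)$, has a local maximum at $c_0$ with value $e_0$. This can happen for at most countably many $e_0$, and it never happens if the efficiency increases strictly with $c$.

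## 6 Appendix

Here we finish the proof of Theorem 5 without assuming that $\Phi$ is continuous at $s_0$. The idea is that $\widehat c_n$ chooses between two constants of equal efficiency, and that by (2.2) the choice is asymptotically independent of the score.

We use a theorem of Łojasiewicz (see Bierstone and Milman, 1988, Corollary 2.7): *a compact set defined by finitely many inequalities between real analytic functions on an open subset of $\mathbb R^2$ has finitely many connected components.*

LEMMA 6. *The one-sided limits $c_\pm=\lim_{s\to s_0\pm}\Phi(s)$ exist, and $ARE(\alpha_0,c_\pm)=ARE(\alpha_0,c_0)$.*

*Proof.* Let $U=\tau^{-1}$. Suppose that $G$ is continuous and vanishes outside $[-m,m]$, and that $g$ is analytic. The substitution $u=U(ct)$ gives

$$E_\alpha\big[G(\tau(u)/c)\,g(u)\big]=cK(\alpha)\int_{-m}^mG(t)\,g(U(ct))\,U'(ct)\,e^{-\alpha c^2t^2}dt.$$

This is analytic in $(\alpha,c)$, because the interval is fixed and compact and all factors other than $G(t)$ are analytic in $(\alpha,c,t)$. Taking $(G,g)=(1-\rho,1)$, $(w,(h')^2)$ and $(w^2,(h')^2)$ shows that $\mu$, $A$ and $B$ are analytic. Since $\partial_\alpha\mu<0$, the implicit function theorem shows that $a$ is analytic too.

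Let $I$ be a compact neighborhood of $s_0$, and let $\gamma>0$. The set $\{s\in I:\Phi(s)\le\gamma\}$ is the projection of

$$\{(s,c):\ s\in I,\ s\le c\le\gamma,\ ARE(a(s),c)\ge e_0\}.$$

It is therefore a finite union of intervals and points. So on each side of $s_0$, and close enough to it, $\Phi$ stays at or below $\gamma$, or else stays above $\gamma$. As $\gamma$ is arbitrary, the one-sided limits exist. They are finite and at least $s_0$.

Finally, the definition of $\Phi$ gives

$$ARE(a(s),\Phi(s))=\max\{e_0,\ ARE(a(s),s)\},$$

and the right side is continuous in $s$. This proves the second claim. ∎

*End of the proof of Theorem 5.* Put

$$D_n=\sqrt n\,\{L_n(\beta_0,s_0)-\tfrac12\},\qquad \eta_n=\sqrt n\,\{L_n(\beta_0,\widehat s_n)-\tfrac12\}.$$

By (4.1), $L_n(\cdot,\widehat s_n)$ has the minimum value $1/2$ at $\widetilde\beta_n$. Its Hessian is bounded by a constant times $n^{-1}\sum\|\mathbf x_i\|^2$, and $\widetilde\beta_n-\beta_0=O_p(n^{-1/2})$ by Theorem 2(b). Taylor's formula therefore gives $\eta_n=O_p(n^{-1/2})$.

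Since $L_n$ is non-increasing in $s$, the inequality $D_n>\eta_n$ implies $\widehat s_n>s_0$, and $D_n<\eta_n$ implies $\widehat s_n<s_0$. Moreover, $D_n$ has a non-degenerate normal limit. Hence, with probability tending to one, $\widehat s_n-s_0$ and $D_n$ have the same non-zero sign. From (5.1), Lemma 6 and Theorem 2(a) we obtain

$$\sqrt n(\widehat\beta_n-\beta_0)=Z_n(c_+)\mathbf 1\{D_n>0\}+Z_n(c_-)\mathbf 1\{D_n<0\}+o_p(1).$$

The vector $(D_n,Z_n(c_+),Z_n(c_-))$ has a centered normal limit $(D_\infty,Z_+,Z_-)$. By (2.2),

$$E\big[(\ell_{s_0}(u)-\tfrac12)\,\zeta_c(u)\big]=0\quad\text{for all }c,$$

so $D_\infty$ is independent of $(Z_+,Z_-)$. By Lemma 6, both $Z_+$ and $Z_-$ have the normal law stated in the theorem. The limit $Z_+\mathbf 1\{D_\infty>0\}+Z_-\mathbf 1\{D_\infty<0\}$ thus has the same law. ∎

## References

Agostinelli, C., Bianco, A. M. and Boente, G. (2017). Robust estimation in single index models when the errors have a unimodal density with unknown nuisance parameter. arXiv:1709.05422.

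Bianco, A. M., García Ben, M. and Yohai, V. J. (2003). Robust estimation for linear regression with asymmetric errors with applications to log-gamma regression. Technical Report 1/2003, Instituto de Cálculo, Universidad de Buenos Aires.

Bianco, A. M., García Ben, M. and Yohai, V. J. (2005). Robust estimation for linear regression with asymmetric errors. *Canadian Journal of Statistics*, **33**, 511–528.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, **67**, 5–42.

Davies, L. (1990). The asymptotics of S-estimators in the linear regression model. *Annals of Statistics*, **18**, 1651–1675.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth, Belmont.

Fasano, M. V., Maronna, R. A., Sued, M. and Yohai, V. J. (2012). Continuity and differentiability of regression M functionals. *Bernoulli*, **18**, 1284–1309.

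Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics*, **40**, 633–643.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Mizera, I. (1994). On consistent M-estimators: tuning constants, unimodality and breakdown. *Kybernetika*, **30**, 289–300.

Rousseeuw, P. J. and Yohai, V. J. (1984). Robust regression by means of S-estimators. In *Robust and Nonlinear Time Series Analysis*, Lecture Notes in Statistics, **26**, 256–272. Springer.

Smucler, E. (2016). Asymptotic statistical properties of redescending M-estimators in linear models with increasing dimension. arXiv:1612.05951.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, **16**, 264–280.

Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Annals of Statistics*, **15**, 642–656.

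Yohai, V. J. and Zamar, R. (1986). High breakdown point estimates of regression by means of the minimization of an efficient scale. Technical Report 84, Department of Statistics, University of Washington.

Yohai, V. J. and Zamar, R. (1988). High breakdown-point estimates of regression by means of the minimization of an efficient scale. *Journal of the American Statistical Association*, **83**, 406–413.
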